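# Size and determination of the generalized Nash Fairness solution set under small random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $k$ objectives to be minimized over a finite set, with importance weights $\rho$. A solution is a generalized Nash Fairness ($\rho$-$NF$) solution if no move to another solution makes the $\rho$-weighted sum of the proportional changes negative. Nguyen, Baiou and Nguyen asked how the set of these solutions compares with the Pareto set, and how costly it is to determine. In the worst case, it is the whole Pareto set.

We show that a small perturbation changes the answer for every fixed $k$. Let the objectives be linear, with coefficients in $[-1,1]$ perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. For every finite feasible set in $\mathbb R^n$, the expected number of $\rho$-$NF$ solutions is $O((\sqrt n/\sigma)^{k-1})$, although the Pareto set may remain arbitrarily large. This bound is tight. For small fixed $\sigma$, it is tight even on subsets of $\{0,1\}^n$.

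For objective values in $[1,U]$, we give an algorithm that determines the whole set with a prescribed failure probability. Its expected number of weighted sum problems matches the bound up to logarithmic factors. In particular, the NP-hard problem of minimizing a product of $k$ such objectives over an arbitrary polytope is solved exactly, with high probability, by polynomially many linear programs on average. Polynomial bounds also hold when the instance is arbitrary and only $\rho$ is perturbed.

*Keywords:* Multi-Objective Discrete Optimization, Proportional Fairness, Generalized Nash Fairness solution, Smoothed analysis, Multiplicative programming

## 1. Introduction

The Pareto set of a discrete optimization problem is often too large to compute or to show to a decision maker. Nguyen et al. [1], [2] proposed keeping only the proportionally fair solutions, called $\rho$-$NF$ solutions, where $\rho$ expresses the relative importance of the objectives. The same condition appears in the fair division of bads [3], [4].

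For two objectives, the paper [1] gives a finite algorithm that lists these solutions. It leaves two questions open, in particular for linear objectives: how large is this set compared with the Pareto set, and what is the complexity of determining it? The worst case is discouraging. Every Pareto-optimal solution may be a $\rho$-$NF$ solution (Section 5). The set also contains the minimizer of the weighted product of the objectives, which is NP-hard to find for two linear objectives over a polytope [5]. We show that both difficulties disappear under small random perturbations.

We use the following notation. The feasible set $\mathcal X$ is finite and nonempty, the objectives $P_1,\dots,P_k$ are minimized, and $d=k-1\ge1$. The set of outcomes is $\mathcal S=\{(P_1(x),\dots,P_k(x)):x\in\mathcal X\}$. As in [1], solutions with the same outcome are identified. The weights $\rho_i$ are positive and sum to $1$, and $\mathcal N$ is the $\rho$-$NF$ solution set. Norms are Euclidean unless indicated. Hidden constants depend only on $k$ and on a lower bound $\rho_0$ for the weights.

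We study two models.

- **Model C (perturbed costs).** Here $\mathcal X\subset\mathbb R^n$, $\rho$ is fixed, and $P_i(x)=c_i\cdot x$ with $c_i=\bar c_i+\sigma g_i$. The $g_i$ are independent standard Gaussian vectors and $\|\bar c_i\|\le R$. This is smoothed analysis in the sense of [6].
- **Model I (perturbed importance).** Here $\mathcal S$ is any finite set of positive vectors. The vector $t=(\ln(\rho_i/\rho_k))_{i\le d}$ is uniform in a fixed axis-parallel cube $T$ of side $\delta\le1$.

Our main result, Theorem 1, states that in Model C

$$\mathbb E|\mathcal N|\le k\left(\frac{R/\sigma+\sqrt{n+d}}{\sqrt{2\pi}}\right)^{d},$$

whatever the feasible set. Theorem 2 shows that the resulting order $(\sqrt n/\sigma)^d$ is optimal for bounded coefficients. Theorem 3 treats Model I. There, every 0/1 problem with nonnegative linear objectives has $O((n\log n/\delta)^d)$ $\rho$-$NF$ solutions on average. Theorem 4 gives the algorithm for both models, for values in $[1,U]$ and with a prescribed failure probability.

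The closest earlier results count larger sets. For bounded integer variables and quasiconcave coefficient densities bounded by $\phi$, the expected size of the Pareto set is $O(n^2\phi)$ for two objectives [7] and $O(n^{2d}\phi^d)$ in general [8]. Here $\phi$ plays the role of $1/\sigma$. That model allows more general noise than ours, and one unperturbed objective. Kelner and Nikolova [9] obtained smoothed polynomial algorithms for low-rank quasi-concave minimization by counting all vertices of a projection of the feasible polytope. They need integral vertices with polynomially bounded coordinates.

For $\rho$-$NF$ solutions, we lower the exponent of $n$ from $2d$ to the optimal $d/2$, and we remove the integrality and boundedness assumptions. Without them, the Pareto set admits no bound in terms of $n$ and $\sigma$ (Section 3.2). Approximation schemes for the product are known over general polytopes [10], but they do not give the exact optimum or the set $\mathcal N$.

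Several tools are classical. Our counting argument is a discrete form of the Kac–Rice method [11], in the spirit of Debreu's generic finiteness theorem [12]. The algorithm is a Lipschitz branch and bound [13], and its analysis uses Minty's parametrization of monotone sets [14].

Section 2 contains the definitions and a monotonicity lemma. Section 3 bounds the size of $\mathcal N$, and Section 4 determines it. Section 5 gives two examples, and Section 6 concludes.

## 2. Definition and monotonicity of $\rho$-$NF$ solutions

### *2.1. Definition*

**Definition 1.** *An outcome $v\in\mathcal S$ is a $\rho$-NF solution if $v>0$ and*

$$\sum_{i=1}^k\rho_i\frac{v'_i}{v_i}\ge1,\quad\forall v'\in\mathcal S.\tag{1}$$

For $k=2$, this is the Min-Min definition of [1] with parameter $\rho_1/\rho_2$. Condition (1) says that $v$ minimizes the weighted sum with weights $\rho_i/v_i$, so $v$ is Pareto-optimal. If all outcomes are positive, every minimizer of $\prod_iv_i^{\rho_i}$ satisfies (1) by the weighted AM–GM inequality, as in [1, Theorem 4].

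### *2.2. Supporting vectors*

For $v\in\mathbb R^k$ with $v_k>0$, let $u(v)=(v_1/v_k,\dots,v_d/v_k)$. For $\xi\in\mathbb R^d$, define the invertible linear map

$$A_\xi v=(v_1+\xi_1v_k,\dots,v_d+\xi_dv_k,v_k).$$

It satisfies $u(A_\xi v)=u(v)+\xi$. The next definition expresses optimality for a weighted sum in a form that $A_\xi$ preserves.

**Definition 2.** *Let $v\in K\subset\mathbb R^k$ with $v_k>0$. A vector $q\in\mathbb R^d$ supports $K$ at $v$ if*

$$1+q\cdot(u(v')-u(v))\ge\frac{v_k}{v'_k},\quad\forall v'\in K\text{ with }v'_k>0.\tag{2}$$

**Lemma 1.**

1. *Let $v>0$ and $w>0$. If $v$ minimizes $w\cdot v'$ over $K$, then $q=(w_iv_k/(w\cdot v))_{i\le d}$ supports $K$ at $v$. In particular, $(\rho_i/u_i(v))_{i\le d}$ supports $\mathcal S$ at every $v\in\mathcal N$.*
2. *A vector $q$ supports $K$ at $v$ if and only if it supports $A_\xi K$ at $A_\xi v$.*
3. *If $q$ and $q'$ support $K$ at $v$ and $v'$, then $(q-q')\cdot(u(v)-u(v'))\le0$. If moreover $q=q'$ and $v\ne v'$, then $u(v)\ne u(v')$ and $q\cdot(u(v)-u(v'))=0$.*

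*Proof.* The first claim follows from the identity

$$\frac{w\cdot v'}{w\cdot v}=\frac{v'_k}{v_k}\bigl(1+q\cdot(u(v')-u(v))\bigr).$$

The second holds because $A_\xi$ changes neither the last coordinates nor the differences $u(v')-u(v)$.

For the third, put $\lambda=v_k/v'_k$ and add the two instances of (2):

$$(q-q')\cdot(u(v')-u(v))\ge\lambda+\lambda^{-1}-2\ge0.$$

If $q=q'$, then $\lambda=1$ and both instances are equalities. Since $v_k=v'_k$ and $v\ne v'$, we have $u(v)\neq u(v')$. □

## 3. Size of the $\rho$-$NF$ solution set

### *3.1. Upper bound for perturbed costs*

We first isolate a random map $A_\xi$ inside the Gaussian noise. For $i\le d$, write $c_i=c_i^\perp+\xi_ic_k$ with $c_i^\perp$ orthogonal to $c_k$. Condition on $c_k,c_1^\perp,\dots,c_d^\perp$. Then

$$\mathcal S=A_\xi\mathcal S^0,\qquad\mathcal S^0=\{(c_1^\perp\cdot x,\dots,c_d^\perp\cdot x,c_k\cdot x):x\in\mathcal X\}.\tag{3}$$

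Under this conditioning, $\mathcal S^0$ is fixed and the $\xi_i$ are independent Gaussian variables with standard deviation $\sigma/\|c_k\|$. Any other objective can take the role of the last one.

**Theorem 1.** *In Model C, for every finite $\mathcal X\subset\mathbb R^n$ and every $\rho$,*

$$\mathbb E|\mathcal N|\le k\left(\frac{R/\sigma+\sqrt{n+d}}{\sqrt{2\pi}}\right)^{d}.$$

*In particular, $\mathbb E|\mathcal N|=O((\sqrt n/\sigma)^d)$ if all $\bar c_i\in[-1,1]^n$ and $\sigma\le1$.*

*Proof.* We count the $\rho$-$NF$ solutions whose last coordinate is a largest one, under the conditioning of (3). For $v\in\mathcal S^0$ with $v_k>0$, let

$$Z_v=\{z\in(0,1]^d:(\rho_i/z_i)_{i\le d}\text{ supports }\mathcal S^0\text{ at }v\}.$$

This set does not depend on $\xi$. If $A_\xi v$ is counted, then $u(v)+\xi\in Z_v$ by claims 1 and 2 of Lemma 1. This event has conditional probability at most

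$$\left(\frac{\|c_k\|}{\sigma\sqrt{2\pi}}\right)^d\operatorname{vol}(Z_v).$$

Let $v\ne v'$. By claim 3 of Lemma 1, every $z\in Z_v\cap Z_{v'}$ satisfies the nontrivial equation $\sum_{i\le d}\rho_i(u_i(v)-u_i(v'))/z_i=0$. The sets $Z_v$ therefore overlap only in null sets, and $\sum_v\operatorname{vol}(Z_v)\le1$.

The same argument applies to each of the $k$ coordinates, so

$$\mathbb E|\mathcal N|\le\sum_{j=1}^k\mathbb E\left(\frac{\|c_j\|}{\sigma\sqrt{2\pi}}\right)^d.$$

Finally, $\mathbb E\|g_j\|^{2m}=n(n+2)\cdots(n+2m-2)$. Taking $m=\lceil d/2\rceil$ gives $(\mathbb E\|g_j\|^d)^{1/d}\le\sqrt{n+d}$. Minkowski's inequality completes the proof. □

### *3.2. Lower bounds for perturbed costs*

**Theorem 2.** *Fix $k$ and $\rho$. There are $\gamma,\sigma_0,n_0>0$ such that the following statements hold in Model C for $n\ge n_0$ and suitable $\bar c_i\in\{0,1\}^n$.*

1. *For every $0<\sigma\le1$, there is a finite $\mathcal X\subset[0,1]^n$ such that, with probability at least $1/2$, all outcomes are positive and $|\mathcal N|\ge\gamma(\sqrt n/\sigma)^d$.*
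2. *For every $0<\sigma\le\sigma_0$, there is $\mathcal X\subset\{0,1\}^n$ such that, with probability at least $1/2$, all outcomes are positive and $|\mathcal N|\ge\gamma n^{d/2}$.*

*Proof.* Choose disjoint blocks $I_1,\dots,I_k$ of $N=\lfloor n/k\rfloor$ variables, and fix the remaining variables at zero. Let $\bar c_i$ be the indicator vector of $I_i$.

For $v>0$, let $\omega(v)$ be the unit vector in the direction of $(\rho_i/v_i)_i$. The map $\omega$ is Lipschitz on $[1/5,4/5]^k$, and (1) reads $\omega(v)\cdot(v'-v)\ge0$. Consider the surface

$$H=\Bigl\{v\in[1/3,2/3]^k:\prod_iv_i^{\rho_i}=1/2\Bigr\}.$$

For $v,v'\in H$ and $\theta_i=\ln(v'_i/v_i)$, we have $\sum_i\rho_i\theta_i=0$. Hence $\sum_i\rho_iv'_i/v_i-1=\sum_i\rho_i(e^{\theta_i}-1-\theta_i)$. It follows that, for some constant $\gamma_1>0$,

$$\omega(v)\cdot(v'-v)\ge\gamma_1\|v'-v\|^2,\quad\forall v,v'\in H.\tag{4}$$

For $h\le1$, the surface contains a set $V$ of $\Omega(h^{-d})$ points at mutual distances at least $h$.

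For the first statement, take $\mathcal X=\{\sum_iv_i\bar c_i:v\in V\}$. After division by $N$, the outcomes are the vectors $(I+\tau G)v$. Here $\tau=\sigma/\sqrt N$ and $G$ is a $k\times k$ standard Gaussian matrix. With probability at least $1/2$, we have $\|G\|\le2k$. For large $n$, these vectors then lie in $[1/5,4/5]^k$, and

$$\omega((I+\tau G)v)\cdot(I+\tau G)(v'-v)\ge\gamma_1\|v'-v\|^2-O(\tau\|v'-v\|).$$

If $h$ is a large enough constant multiple of $\tau$, the right side is positive for all distinct $v,v'\in V$. We obtain $\Omega(\tau^{-d})$ distinct $\rho$-$NF$ solutions.

The second statement is proved in Appendix A. □

This construction also shows that Theorem 1 cannot be obtained by counting Pareto-optimal solutions. By (4), each difference $v'-v$ has a positive and a negative coordinate of size $\Omega(\|v'-v\|)$. For small $\tau$ and $\|G\|\le2k$, the map $I+\tau G$ preserves these two signs. All $|V|$ outcomes then stay Pareto-optimal, however small $h$ is.

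### *3.3. Perturbed importance*

Write $\ell(v)=(\ln u_i(v))_{i\le d}$.

**Theorem 3.** *In Model I, suppose that the points $\ell(v)$ of the Pareto-optimal outcomes are covered by $m$ axis-parallel cubes of side $a$. Then $\mathbb E|\mathcal N|\le m(1+a/\delta)^d$. In particular:*

1. *If all values lie in $[1,U]$, then $\mathbb E|\mathcal N|\le(1+2\ln U/\delta)^d$.*
2. *If $\mathcal X\subset\{0,1\}^n$, $n\ge2$, and the objectives are linear with nonnegative real coefficients, then $\mathbb E|\mathcal N|=O((n\log n/\delta)^d)$.*

*Proof.* Let $W_v$ be the set of $s\in\mathbb R^d$ for which $v$ minimizes $\sum_{i\le d}e^{s_i}v'_i+v'_k$ over $\mathcal S$. These sets overlap only in null sets, and $v\in\mathcal N$ if and only if $t-\ell(v)\in W_v$. Summing over the Pareto-optimal outcomes gives

$$\mathbb E|\mathcal N|=\delta^{-d}\sum_v\operatorname{vol}\bigl(W_v\cap(T-\ell(v))\bigr)\le\delta^{-d}\operatorname{vol}\Bigl(\bigcup_v(T-\ell(v))\Bigr)\le m\Bigl(1+\frac a\delta\Bigr)^d.$$

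The first special case follows with $m=1$ and $a=2\ln U$.

For the second, we use a lemma of Goemans ([15], restated in [16, Lemma 3.5]). It says that if $c\in\mathbb R^n_+$ and $x^1,\dots,x^p\in\{-1,0,1\}^n$ satisfy $0<c\cdot x^{l+1}\le c\cdot x^l/2$ for all $l<p$, then $p=O(n\log n)$. Thus each $\lfloor\log_2P_i(x)\rfloor$ takes at most $b=O(n\log n)$ values.

Replace these values by their ranks, which gives a vector in $\{1,\dots,b\}^k$. If two rank vectors differ by a positive multiple of $(1,\dots,1)$, one outcome dominates the other. So the Pareto-optimal outcomes have at most $kb^d$ rank vectors. Each of them confines $\ell(v)$ to a cube of side $2\ln2$. □

## 4. Determining the $\rho$-$NF$ solution set

### *4.1. General idea of the algorithm*

An *oracle call* takes $w\ge0$ and returns a feasible solution minimizing $\sum_iw_iP_i(x)$. We count oracle calls and allow exact real arithmetic. Fix $U\ge2$, and let $\mathcal E$ be the event that all objective values lie in $[1,U]$. The algorithm is run only on such instances. Let $K=\operatorname{conv}(\mathcal S)$.

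The solution of a weighted sum problem jumps when the weights vary, so one call says little about nearby weights. We therefore search over a different parameter. For $s\in\mathbb R^d$, put $s_k=0$ and define, with coordinatewise products,

$$v(s)=\arg\min_{v\in K}\|e^{-s}v\|,\qquad a(s)=\frac{e^{-s}v(s)}{\|e^{-s}v(s)\|}.$$

We will see that $a$ is Lipschitz, and that each $\rho$-$NF$ solution comes from a root of $a(s)=\sqrt\rho$, where $\sqrt\rho=(\sqrt{\rho_i})_i$. A cube can thus be discarded after one evaluation at its center.

Let $L$ be the smallest power of two that is at least $1+\ln U+\frac12\ln(1/\rho_0)$. The precision $\eta\le1/(8d)$ is also a power of two.

**Algorithm 1** Exploring a cube

**Input:** A cube $B$ with center $s$ and side $h\ge\eta$.
**Output:** A list of $\rho$-$NF$ solutions.

**procedure** *EXPLORE*$(B)$

1. Compute $\hat a$ with $\|\hat a-a(s)\|\le\eta$ (Lemma 3).
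2. If $\|\hat a-\sqrt\rho\|>4h$, discard $B$ and return.
3. If $h>\eta$, call *EXPLORE* on the $2^d$ subcubes of side $h/2$ and return.
4. Call the oracle with weights $\sqrt{\rho_i}\,e^{-s_i}$, and let $v$ be the outcome.
5. Call the oracle with weights $\rho_i/v_i$. If the minimum is $1$, output $v$.

**end procedure**

**Algorithm 2** Determining the $\rho$-$NF$ solution set

**Input:** An instance with values in $[1,U]$, weights $\rho$, and precision $\eta$.
**Output:** The outcomes listed by *EXPLORE*$([-L,L]^d)$, without repetitions.

### *4.2. Proofs for a fixed instance*

The optimality condition defining $v=v(s)$ is

$$(e^{-2s}v)\cdot(v'-v)\ge0,\quad\forall v'\in K.\tag{5}$$

**Lemma 2.** *For all $s,s'$, we have $\|a(s)-a(s')\|\le6\|s-s'\|_\infty$.*

*Proof.* By rescaling the coordinates, assume $s=0$. Put $h=\|s'\|_\infty$, $v=v(0)$ and $v'=v(s')$. The two instances of (5) give

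$$\|v'-v\|^2\le(v'-e^{-2s'}v')\cdot(v'-v)\le(e^{2h}-1)\|v'\|\,\|v'-v\|.$$

For small $h$, it follows that $\|e^{-s'}v'-v\|\le(3h+O(h^2))\|v\|$. Nonzero vectors $p,p'$ satisfy

$$\Bigl\|\frac{p'}{\|p'\|}-\frac p{\|p\|}\Bigr\|\le\frac{2\|p'-p\|}{\|p\|}.\tag{6}$$

Hence $\|a(s')-a(s)\|\le6h+O(h^2)$, with an absolute constant. Subdividing the segment from $s$ to $s'$ removes the quadratic term. □

**Lemma 3.** *For $s\in[-L,L]^d$, the vector $a(s)$ can be computed within distance $\eta$ using $O(\log(U/\eta))$ oracle calls.*

*Proof.* Let $p=e^{-s}v(s)$ and $U'=Ue^L$. The set $e^{-s}K$ lies in $[1/U',U']^k$. On $[0,U']^k$, consider the concave function

$$F(y)=\min_{v\in\mathcal S}y\cdot(e^{-s}v)-\tfrac12\|y\|^2.$$

One oracle call gives its value and a supergradient. By (5), $F(p)=\|p\|^2/2$. Also,

$$F(y)\le y\cdot p-\tfrac12\|y\|^2=F(p)-\tfrac12\|y-p\|^2.$$

If a concave function on a cube in $\mathbb R^k$ has absolute value at most $C$, the ellipsoid method maximizes it within $\zeta$ using $O(k^2\log(kC/\zeta))$ such evaluations [17, Theorem 2.4]. Take $C=2kU'^2$ and $\zeta=\eta^2/(8U'^2)$. The resulting point satisfies $\|y-p\|\le\eta\|p\|/2$, and (6) applies. □

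**Lemma 4.** *Algorithm 2 outputs only $\rho$-NF solutions. If it misses $v\in\mathcal N$, then $K$ has a vertex $v'\ne v$ such that*

$$\Bigl|\sum_i\rho_ir_i\Bigr|\le\eta\sum_i\rho_i|r_i|,\qquad\text{where }r_i=\frac{v'_i}{v_i}-1.\tag{7}$$

*Proof.* Step 5 checks (1), which proves the first claim.

Let $v\in\mathcal N$, and define $s^*$ by $e^{s_i^*}=(v_i/\sqrt{\rho_i})/(v_k/\sqrt{\rho_k})$. Then $s^*\in[-L,L]^d$, and $e^{-2s^*}v$ is proportional to $(\rho_i/v_i)_i$. By (1) and (5), we have $v(s^*)=v$ and $a(s^*)=\sqrt\rho$.

By Lemma 2, a cube containing $s^*$ satisfies $\|\hat a-\sqrt\rho\|\le3h+\eta\le4h$, so it is never discarded. Step 4 is therefore reached with $\|s-s^*\|_\infty\le\eta/2$. Its weights $w$ are proportional to $((1+\theta_i)\rho_i/v_i)_i$, where $|\theta_i|\le\eta$.

By (1), $\sum_i\rho_ir_i\ge0$ for every vertex $v'$. If (7) fails for all vertices $v'\ne v$, then $w\cdot(v'-v)>0$ for all of them. In that case, Step 4 returns $v$. □

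### *4.3. Proofs for perturbed instances*

Put $D=R/\sigma+\sqrt n+\ln U$ in Model C, and $D=(1+\ln U)/\delta$ in Model I.

A cube of side $h$ in the subdivision of $[-L,L]^d$ is *critical* if its center satisfies $\|a(s)-\sqrt\rho\|\le5h$. Every cube that passes Step 2 is critical. Let $N_h$ be the number of critical cubes of side $h$ if $\mathcal E$ holds, and $0$ otherwise. The key fact is that its expectation stays bounded as $h$ decreases.

**Lemma 5.** *In both models, $\mathbb EN_h=O(D^d)$ uniformly in $h$.*

*Proof.* There are $(2L/h)^d$ cubes of side $h$, so we may assume $h\le\sqrt{\rho_0}/10$.

In Model I, the map $a$ is not random. A given cube is critical only when $t$ lies in a set of diameter $O(h)$. Thus $\mathbb EN_h=O((L/h)^d(h/\delta)^d)=O(D^d)$.

Now consider Model C. Take a critical cube with center $s$, and put $v=v(s)$. We count the cubes for which $v_k$ is a largest coordinate of $v$. The other coordinates are handled in the same way, since we only use the differences $s_i-s_j$, which determine $s$.

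Let $y_i$ be the smallest power of two that is at least $u_i(v)$. Then $1/U\le y_i\le1$. We fix $y$, count the cubes with this value of $y$, and condition as in (3).

By (5) and Lemma 1, the vector $q=(a_i(s)^2/u_i(v))_{i\le d}$ supports the fixed set $\operatorname{conv}(\mathcal S^0)$ at $A_\xi^{-1}v$. Introduce the scaled variables

$$\tilde z_i=\frac{u_i(v)}{y_i},\qquad\tilde\xi_i=\frac{\xi_i}{y_i},\qquad\tilde u=\tilde z-\tilde\xi,\qquad\tilde q_i=y_iq_i.$$

Since the cube is critical,

$$\tfrac12<\tilde z_i\le1,\qquad\tfrac{\rho_0}4\le\tilde q_i\le2,\qquad\tilde\xi_i=\frac{\rho_i}{\tilde q_i}-\tilde u_i+O(h).\tag{8}$$

Consider two pairs $(\tilde u,\tilde q)$ and $(\tilde u',\tilde q')$ obtained in this way, possibly for different values of $\xi$. Claim 3 of Lemma 1 gives $(\tilde u-\tilde u')\cdot(\tilde q-\tilde q')\le0$. Therefore

$$\|\tilde u-\tilde u'\|^2+\|\tilde q-\tilde q'\|^2\le\|(\tilde u-\tilde q)-(\tilde u'-\tilde q')\|^2.\tag{9}$$

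Partition $\mathbb R^d$ into grid cells $Q$ of side $h$. Say that the critical cube *hits* $Q$ if $\tilde u-\tilde q\in Q$. By (9), the cell determines $\tilde u$ and $\tilde q$ up to $O(h)$. This has two consequences.

- For a given $\xi$, only $O(1)$ critical cubes hit $Q$. Indeed, $Q$ determines $\tilde z$ up to $O(h)$, and $s_i-s_k=\ln(y_i\tilde z_i)-\frac12\ln(\rho_i/\rho_k)+O(h)$.
- By (8), the values of $\tilde\xi$ for which $Q$ is hit form a set of diameter $O(h)$. This set lies within $\ell_\infty$-distance $2$ of $-Q$, because $\tilde\xi+(\tilde u-\tilde q)=\tilde z-\tilde q$.

Let $f_i$ be the Gaussian density of $\tilde\xi_i$. Its maximum is less than $y_i\|c_k\|/\sigma$. Since $f_i$ is unimodal,

$$\int\sup_{|x'-x|\le3}f_i(x')\,dx=1+6\max f_i.$$

The probability that $Q$ is hit is at most $O(h^d)$ times the supremum of $\prod_if_i$ within distance $2$ of $-Q$. Summing over $Q$, the conditional expected number of cubes counted is

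$$O\Bigl(\prod_{i\le d}\bigl(1+y_i\|c_k\|/\sigma\bigr)\Bigr).$$

Summing over $y$ gives $O((\log U+\|c_k\|/\sigma)^d)$. Its expectation is $O(D^d)$, by the moment bound in the proof of Theorem 1. □

**Lemma 6.** *Let $M\ge2$. In both models, the probability that $\mathcal E$ holds, $K$ has at most $M$ vertices, and Algorithm 2 misses a $\rho$-NF solution is $O(M^2D\eta)$.*

*Proof.* We begin with an elementary observation. Let $(b_0,\dots,b_d)\ne0$, and suppose that $y>0$ satisfies

$$\Bigl|b_0+\sum_{i=1}^db_iy_i\Bigr|\le\eta\Bigl(|b_0|+\sum_{i=1}^d|b_i|y_i\Bigr).\tag{10}$$

Then $|b_0|\le3\sum_{i\ge1}|b_i|y_i$. Choose $j\ge1$ maximizing $|b_j|y_j$. We have $b_j\ne0$, and the left side of (10) is at most $4d\eta|b_j|y_j$. Consequently, $\ln y_j$ lies in an interval of length $16d\eta$ determined by $b$ and the other coordinates of $y$.

In Model I, fix distinct outcomes $v,v'$. After division by $\rho_k$, inequality (7) has the form (10) with $y_i=e^{t_i}$. A union bound over $j$ shows that it has probability $O(\eta/\delta)$.

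In Model C, we may again assume that the last coordinate of the missed solution is a largest one. Condition as in (3), and fix distinct $v,v'\in\mathcal S^0$ with positive last coordinates. Put $z=u(v)+\xi$ and $\lambda=v'_k/v_k$. If $z\in(0,1]^d$, then (7) for the pair $A_\xi v,A_\xi v'$ implies (10) with

$$y_i=1/z_i,\qquad b_0=\lambda-1,\qquad b_i=\lambda\rho_i(u_i(v')-u_i(v)).$$

Since $z_j\le1$, the observation confines $z_j$ to a set of measure $O(\eta)$. The conditional probability is thus $O(\eta\|c_k\|/\sigma)$.

Letting $\eta\to0$ in these estimates shows that, almost surely on $\mathcal E$, every $\rho$-$NF$ solution satisfies (1) strictly against all other outcomes. It is therefore a vertex of $K$.

It remains to apply Lemma 4 and take a union bound over at most $M^2$ pairs of vertices. In Model C this is legitimate because the vertices of $K$ are the images under $A_\xi$ of the vertices of the fixed set $\operatorname{conv}(\mathcal S^0)$. □

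**Theorem 4.** *Consider either model, with $k$ and $\rho_0$ fixed. Let $M\ge2$ and $0<\varepsilon<1$. For a suitable $\eta=\Theta(\varepsilon/(M^2D))$, Algorithm 2 has the following properties.*

1. *On $\mathcal E$, it outputs only $\rho$-NF solutions.*
2. *The probability that $\mathcal E$ holds, $K$ has at most $M$ vertices, and the output differs from $\mathcal N$ is at most $\varepsilon$.*
3. *The expected number of oracle calls, counted as zero outside $\mathcal E$, is $O(D^d\log^2(UMD/\varepsilon))$.*

*The condition on the vertices always holds if $M\ge|\mathcal X|$.*

*Proof.* The first two properties are Lemmas 4 and 6. There are $O(\log(U/\eta))$ side lengths, and at most $1+2^d\sum_hN_h$ cubes are explored. By Lemma 3, each cube costs $O(\log(U/\eta))$ calls. Lemma 5 gives the third property. □

**Corollary 1.** *Fix $k$ and $\rho_0$, and count failures and oracle calls on the event $\mathcal E$.*

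1. *In Model C, let $\mathcal X\subset\{0,1\}^n$, $\bar c_i\in[-1,1]^n$ and $\sigma\le1$. Then $\mathcal N$ can be determined with failure probability at most $2\varepsilon$, using an expected number of calls*
$$O\Bigl((\sqrt n/\sigma+\log U)^d\log^2\frac{nU}{\sigma\varepsilon}\Bigr).$$
2. *In either model, let the objectives be linear and let $\mathcal X$ be the vertex set of a polytope defined by $m$ inequalities. Then an exact minimizer of $\prod_iP_i^{\rho_i}$ over the polytope can be found with failure probability at most $\varepsilon$. The expected number of linear programs solved is polynomial in $m$, $D$ and $\log(1/\varepsilon)$.*

*Proof.* For the first claim, we use [8, Theorem 3]. It concerns 0/1 problems with one arbitrary objective and $d$ linear objectives, whose coefficients are independent with quasiconcave densities on $[-1,1]$ bounded by $\phi$. It bounds the expected number of Pareto-optimal outcomes by $O(n^{2d}\phi^d)$.

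Except with probability $\varepsilon/2$, all our coefficients have absolute value at most $C=1+\sqrt{2\ln(4kn/\varepsilon)}$. After conditioning on this event and dividing by $C$, the theorem applies with $\phi=O(C/\sigma)$. Each vertex of $K$ is Pareto-optimal for one of the $2^k$ choices of signs of the objectives. By Markov's inequality, $K$ has at most $M=(2n/(\sigma\varepsilon))^{O(1)}$ vertices except with probability $\varepsilon$. Now apply Theorem 4.

For the second claim, take $M=2^m$. The weighted geometric mean is concave, so its minimum is attained at a vertex. The outcome of that vertex belongs to $\mathcal N$, and we return the best solution listed. □

An algorithm that obtains its listed solutions from the oracle needs at least $|\mathcal N|$ calls. For small fixed $\sigma$, Theorem 2 therefore shows that the first bound of Corollary 1 is optimal up to logarithmic factors.

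## 5. Illustrative examples

The first example shows how fragile the worst case is. Let $k=2$ and

$$\mathcal S=\{(e^\theta,e^{-\theta}):\theta=0,\tfrac1M,\dots,1\}.$$

All $M+1$ outcomes are Pareto-optimal. The function $\Delta\mapsto\rho_1e^\Delta+\rho_2e^{-\Delta}$ is less than $1$ exactly when $\Delta$ lies strictly between $0$ and $-t$. Hence all outcomes are $\rho$-$NF$ solutions if $|t|\le1/M$, and exactly one is otherwise. If $t$ is uniform in $[-\delta/2,\delta/2]$ and $\delta\ge2/M$, then

$$\mathbb E|\mathcal N|=1+M\cdot\frac2{M\delta}=1+\frac2\delta.$$

This equals the bound of Theorem 3, since $\ell(v)\in[0,2]$.

The second example is the assignment problem with $m\ge4$ workers and two cost matrices, so that $n=m^2$. Let the mean costs lie in $[1/2,1]$, and let $\sigma\le1/(16\sqrt{\ln m})$. With probability at least $1-4m^{-6}$, all perturbed costs lie in $[1/4,5/4]$, and $\mathcal E$ holds with $U=2m$.

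Theorem 1 gives $\mathbb E|\mathcal N|\le m/\sigma$, whereas the known bound for the Pareto set is of order $m^4/\sigma$. By Corollary 1, solving $O((m/\sigma)\log^2(m/(\sigma\varepsilon)))$ ordinary assignment problems on average determines $\mathcal N$, except with probability $2\varepsilon+4m^{-6}$.

## 6. Conclusion

For a fixed number of minimized linear objectives with bounded coefficients and Gaussian noise, we have shown that the largest expected size of the $\rho$-$NF$ solution set is of order $(\sqrt n/\sigma)^{k-1}$. The upper bound holds for every finite feasible set, even when the Pareto set remains arbitrarily large. Perturbing only the importance weights also makes the set small. In both models, for values in $[1,U]$, it can be determined with high probability by few weighted sum problems.

It remains open whether the exponent $(k-1)/2$ holds for 0/1 problems under general bounded densities. It would also be interesting to extend Theorem 1 to problems that mix maximized and minimized objectives, such as the Max-Min problems of [1].

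## Appendix A. Proof of the second statement of Theorem 2

We keep the notation of Section 3.2. Take $h=B/\sqrt N$, where the constant $B$ is chosen last and no hidden constant depends on it. We assume that $\sigma_0\le1/(24k)$ is small enough and that $n$ is large enough.

**Construction.** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\psi=\varphi\circ\Phi^{-1}$, so that $\psi'=-\Phi^{-1}$. For $f\in[1/4,4/5]^k$, let $\beta(f)=\sigma\sum_j\psi(f_j)$.

For each $v\in V$, the intermediate value theorem gives $\beta_v\in[0,\sigma k]$ such that

$$f(v)=v+\beta_v\omega(v)\quad\text{satisfies}\quad\beta(f(v))=\beta_v.$$

The map $\beta$ is $O(\sigma)$-Lipschitz and $\omega$ is Lipschitz. Hence $\|f(v)-f(v')\|\le2\|v-v'\|$ for small $\sigma_0$.

Let $\mathcal X_v$ consist of all 0/1 vectors with exactly $\lfloor Nf_j(v)\rfloor$ ones in each block $I_j$. Set $\mathcal X=\bigcup_{v\in V}\mathcal X_v$, and write $P(x)$ for the outcome of $x$.

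**A uniform estimate.** Let $g^e\in\mathbb R^k$ be the standard Gaussian noise vector of variable $e$. For a VC-subgraph class with a square-integrable envelope, the expected supremum of the centered sums of $N$ independent samples is $O(\sqrt N)$ [18, Theorems 2.6.7 and 2.14.1]. We apply this to indicators of halfspaces and to their products with a coordinate.

With probability at least $1/2$, the following estimates then hold for all blocks $I_j$, unit vectors $w$ and reals $\theta$:

$$\#\{e\in I_j:w\cdot g^e\le\theta\}=N\Phi(\theta)+O(\sqrt N),$$

$$\sum_{e\in I_j:\,w\cdot g^e\le\theta}g^e=-N\varphi(\theta)w+O(\sqrt N).$$

We include in this event that all $\|g^e\|\le\sqrt N$ and that no $k+1$ of the vectors $g^e$ lie on one hyperplane. The rest of the proof takes place on this event.

For $i/N\in[1/4,4/5]$, the $i$-th smallest value of $w\cdot g^e$ in a block is

$$\Phi^{-1}(i/N)+O(N^{-1/2}).\tag{A.1}$$

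A minimizer $x$ of $w\cdot P$ over $\mathcal X_v$ selects the smallest of these values in each block. Consequently,

$$P(x)/N=f(v)-\beta_vw+O(N^{-1/2})=v+\beta_v(\omega(v)-w)+O(N^{-1/2}).\tag{A.2}$$

Taking for $w$ the coordinate vectors and their negatives shows that all outcomes lie in $[N/5,4N/5]^k$.

**One $\rho$-$NF$ solution for each $v$.** Let $x_v$ minimize $\prod_iP_i^{\rho_i}$ over $\mathcal X_v$, and put $w=\omega(P(x_v))$. By the AM–GM inequality, $x_v$ minimizes $w\cdot P$ over $\mathcal X_v$. The map $\omega$ is Lipschitz and invariant under scaling, so (A.2) gives

$$\|w-\omega(v)\|\le O(\sigma)\|w-\omega(v)\|+O(N^{-1/2}).$$

Hence $w=\omega(v)+O(N^{-1/2})$.

Now take $v'\in V\setminus\{v\}$, and put $\Delta=\sqrt N\|v'-v\|\ge B$. In each block, the two minimizers of $w\cdot P$ over $\mathcal X_v$ and $\mathcal X_{v'}$ differ by $O(\sqrt N\Delta+1)$ consecutive order statistics. Summing (A.1) over them and using $\psi'=-\Phi^{-1}$, we obtain

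$$\min_{x\in\mathcal X_{v'}}w\cdot P(x)-w\cdot P(x_v)=N\bigl[w\cdot(f(v')-f(v))-\beta_{v'}+\beta_v\bigr]+O(\Delta+1).$$

Replacing $w$ by $\omega(v)$ in the bracket changes the right side by $O(\Delta)$. By the definition of $f$, the bracket then equals

$$\omega(v)\cdot(v'-v)-\frac{\beta_{v'}}2\|\omega(v)-\omega(v')\|^2.$$

By (4), this is at least $\frac{\gamma_1}2\|v'-v\|^2$ for small $\sigma_0$. The difference of the two minima is thus at least $\gamma_1\Delta^2/2-O(\Delta+1)$, which is positive when $B$ is large enough.

Therefore $P(x_v)$ minimizes its own weighted sum over all of $\mathcal S$, and it is strictly better for that sum than every outcome of another $\mathcal X_{v'}$. These outcomes are $|V|=\Omega(n^{d/2})$ distinct $\rho$-$NF$ solutions. □
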